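\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Locality-preserving Bin Packing in Networks\\ and the Role of Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the network packing problem proposed by Twigg and Xavier in 2015. Items of different sizes are the points of a finite metric space, and must be packed offline into few unit bins so that nearby items span few bins. We show that, in the worst case over item sizes, the locality allowed by a metric is determined by one number $\Lambda$, which measures the best expander that the metric contains.

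For any sizes there is a packing into $(1+\eps)\opt+1$ bins in which every ball, of every radius, spans $O(1/\eps)$ times a local benchmark. The benchmark is the number of bins needed by the concentric ball that is $\Lambda$ times wider, with still wider balls counted at a fixed polynomial discount. These wider balls cannot be left out. The hidden constant depends only on the exponent of the discount. For fixed $\eps$, the factor $\Lambda$ is optimal up to a constant in \emph{every} metric. It is $O(1)$ in planar graphs and $O(\sqrt{k})$ in $k$-dimensional Euclidean space.

For $n$ items and fixed $\eps$, we also find in expected polynomial time a packing whose diameter stretch (bins spanned per unit of diameter) is $O(\log n/\log\log n)$ times the local density lower bound. This factor is tight on expanders.
\end{abstract}

\section{Introduction}

We study how to allocate items to bins when the items lie in a network, and items that are close together tend to be used together. Examples are records in a spatial database, vectors in a similarity index, and neighbouring vertices of a graph stored on several machines. A request asks for all items within some distance of a given item, and pays for each bin that it touches. Neither the centre nor the radius is known in advance. One allocation, with a single copy of each item, has to serve all requests while using nearly the minimum number of bins.

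Twigg and Xavier~\cite{TX} treated the case where the possible requests are disjoint colour classes. They showed that with about $(1+\eps)\opt$ bins, each colour can be kept within $O(1/\eps)$ times the number of bins that it needs on its own, and that this is best possible. They ended by proposing the network version, and asked which bounds are possible there and whether they depend on the expansion of the network. We answer both questions.

Let $\opt(X)$ be the number of bins needed by a set $X$ of items on its own, and let $P(X)$ be the number of bins that $X$ spans in a packing $P$ of all the items. Let $N_r(x)$ be the ball of radius $r$ about $x$. Ideally $P(N_r(x))$ would be $O(\opt(N_r(x)))$ for every ball. Balls overlap, and in general this is impossible, so we compare with wider balls. Fix an integer $p\ge1$, as large as we like, and put
\[
\opt_p(x,r)=\sup_{t\ge1}\ \frac{\opt(N_{tr}(x))}{t^{p}}.
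\]
This is $O(\opt(N_r(x)))$ whenever the number of bins needed around $x$ grows, beyond radius $r$, at most like the $p$th power of the radius. For $\tau,\kappa\ge1$, we call a packing \emph{$(\tau,\kappa)$-local} if
\[
P(N_r(x))\le \tau\cdot\opt_p(x,\kappa r)\qquad\text{for all items $x$ and all $r\ge0$},
\]
and we call $\kappa$ the \emph{dilation}.

We determine, up to a constant factor, the dilation needed in every finite metric. It equals the \emph{expansion} $\Lambda$ of the metric. Roughly, this is the largest ratio $R/r$ for which some measure has most pairs of points at distance more than $R$, although small sets double in measure within distance $r$. We prove the following.
\begin{itemize}
\item For every metric and all item sizes there is a $(C_p/\eps,\Lambda)$-local packing into $(1+\eps)\opt+1$ bins, where $C_p$ depends only on $p$ (Theorem~\ref{thm:main}).
\item If a metric has $(\tau,\kappa)$-local packings for all item sizes, with any number of bins, then $\kappa\ge\Lambda/(24\tau\log_2(8\tau))$ (Theorem~\ref{thm:lb}).
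\end{itemize}
The constant $C_p$ does not grow with the number of items, the dimension, the number of distance scales or the number of items per bin. The coloured bound above is a special case with $\Lambda=1$. The first result is an existence statement in general. We obtain expected polynomial time, for fixed $p$ and $\eps$, with dilation $O(\log n)$ in any $n$-point metric and $O(\sqrt k)$ in Euclidean space $\mathbb R^k$.

We also consider the \emph{diameter stretch} $\max_X P(X)/\diam(X)$. This is the ratio suggested in~\cite{TX}, inverted for a reason given in Section~\ref{sec:prelim}. It is at least the \emph{local density} $\max_X\opt(X)/\diam(X)$. For fixed $\eps$, we show that the worst gap between the best diameter stretch and the local density is $\Theta(\log n/\log\log n)$. On a class of metrics closed under taking subsets, the gap is bounded if and only if the expansion is bounded.

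\section{Preliminaries}\label{sec:prelim}

An instance is a metric space $(V,d)$ with $n\ge2$ points, such as the shortest-path metric of a weighted graph, together with sizes $s(v)\in(0,1]$. A packing is a partition of $V$ into bins of total size at most $1$. For $X\subseteq V$ we write $s(X)$ for its total size, and $N_r(X)=\{v\in V:d(v,X)\le r\}$. Next fit (NF) puts any initial segment of its input, of total size $w$, into at most $2w+1$ bins. Hence $s(X)\le\opt(X)\le2s(X)+1$.

The function $\opt_p(x,r)$ is nondecreasing in $r$ and is at least $\max\{1,s(N_r(x))\}$. From its definition, for $t\ge1$,
\begin{equation}\label{eq:regular}
\opt_p(x,tr)\le t^p\,\opt_p(x,r),\qquad \opt_p(y,r)\le\opt_p(x,r+d(x,y)).
\end{equation}

\paragraph{Diameter stretch.} We define the diameter stretch and the local density by
\[
\sigma(P)=\max_{|X|\ge2}\frac{P(X)}{\diam(X)},\qquad
\Delta=\max_{|X|\ge2}\frac{\opt(X)}{\diam(X)}.
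\]
Every packing has $\sigma(P)\ge\Delta$. The ratio printed in~\cite{TX} is $\max_X\diam(X)/P(X)$. A farthest pair of items shows that it lies between $\diam(V)/2$ and $\diam(V)$ for every packing. We therefore invert the fraction, so that sets of small diameter are required to span few bins.

\paragraph{Expansion.} For $r,R>0$, a probability measure $\mu$ on $V$ is an \emph{$(r,R)$-expander} if
\begin{itemize}
\item[(E1)] $\mu(N_R(v))\le1/2$ for every $v\in V$, and
\item[(E2)] every $S\subseteq V$ with $\mu(N_r(S))\le1/2$ has $\mu(N_r(S))\ge2\mu(S)$.
\end{itemize}
A set violating (E2) is called \emph{weak} (at radius $r$). The \emph{expansion} $\Lambda$ is the supremum of $1$ and of the ratios $R/r$ of all expanders on $V$. It does not depend on the sizes. Iterating (E2), an expander satisfies, for all $S$ and all integers $j\ge0$,
\begin{equation}\label{eq:iterate}
\mu(N_{jr}(S))>1/2\qquad\text{or}\qquad\mu(N_{jr}(S))\ge2^j\mu(S).
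\end{equation}
Applying this to a point of measure at least $1/n$ gives $\Lambda\le\log_2n$. In a family of bounded-degree expander graphs, the uniform measure is an $(r,R)$-expander with $r=O(1)$ and $R=\Theta(\log n)$.

\paragraph{Colours.} Given $n$ coloured items, place distinct items at distance $1$ if they have the same colour, and at distance $n$ otherwise. Then $N_r(N_r(v))=N_r(v)$, so there is no expander with $R\ge r$, and $\Lambda=1$. The ball $N_1(x)$ is the colour class of $x$, and $\opt_p(x,1)=\opt(N_1(x))$. So a $(\tau,1)$-local packing has colour stretch at most $\tau$ in the sense of~\cite{TX}. By Theorem~1 of that paper, the factor $1/\eps$ in our upper bound is necessary.

\paragraph{Tools.} We use two known results. First, for fixed $\eps>0$, the scheme of Fernandez de la Vega and Lueker~\cite{VL} packs any set $X$ into $(1+\eps)\opt(X)+1$ bins in polynomial time. Second, we use the random partition of Calinescu, Karloff and Rabani~\cite{CKR}, as analysed by Mendel and Naor~\cite{MN}. A set is \emph{uncut} by a partition if it lies in one part.

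\begin{lemma}[\cite{MN}]\label{lem:ckr}
For every metric with at most $K$ points and every $D>0$, one can sample in polynomial time a partition into sets of diameter at most $D$, such that each ball of radius $t\le D/8$ is uncut with probability at least $K^{-16t/D}$.
\end{lemma}

Running times are for fixed $p$ and $\eps$, with real arithmetic and exact sampling of uniform and exponential variables.

\subsection{Related work}

Chung et al.~\cite{Chung} introduced locality-maximizing placement for divisible files. Twigg and Xavier~\cite{TX} considered indivisible coloured items, and our last step (Lemma~\ref{lem:bundles}) uses their idea of keeping small items together in groups of size about $\eps$. We know of no later work on their network version. Nonexpansive and locality-preserving hashing~\cite{LS,IMRV} have the related aim of sending nearby keys of a line or grid to nearby addresses.

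The closest work is on sparse covers and partitions, by Awerbuch and Peleg~\cite{AP}, Jia et al.~\cite{Jia} and Filtser~\cite{Filtser}. There a scale $D$ is fixed, parts have diameter at most $D$, and every ball of radius $D/\kappa$ must meet at most $\tau$ parts. General metrics allow $\kappa,\tau=O(\log n)$. In Euclidean $\mathbb R^k$ one needs $\tau\ge(1+1/(2\kappa))^k$~\cite{Filtser}, which is $2^{\Omega(\sqrt k)}$ when $\kappa=O(\sqrt k)$. Our parts are bounded in size instead of diameter, and must serve all radii at once. The bound on size is what lets us keep $\tau$ constant. Lemma~\ref{lem:regions} follows Filtser in combining the exponential shifts of Miller, Peng and Xu~\cite{MPX} with the local lemma, and the averaging in Lemma~\ref{lem:hard} resembles his lower bound for expanders. Letting the scale of a partition vary from point to point is also a known device (see~\cite{Filtser}). The greedy choice of disjoint balls in Lemma~\ref{lem:merge} is in the style of Mettu and Plaxton~\cite{MP}.

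Feige~\cite{Feige} showed that the bandwidth of a graph is within a polylogarithmic factor of its local density. For unweighted graphs and equal sizes, cutting his ordering into bins gives diameter stretch $\Delta\cdot\mathrm{polylog}\,n$. We obtain the tight factor, for all metrics and sizes.

For equal sizes, $P(X)/\opt(X)$ is the access overhead in the indexability model of Hellerstein et al.~\cite{Hell}. Concentration of measure is a known obstacle to indexing, as discussed by Pestov~\cite{Pestov}. Our upper bound is a converse for the present problem. The parameter $\Lambda$ is a variant of familiar measures of concentration, namely Gromov's observable diameter~\cite{Gromov} and Rabinovich's average distortion of embeddings into the line~\cite{Rab}. The function $\opt_p$ is a dominating function of the kind used for upper doubling measures~\cite{Hyt}.

\section{Impossibility results}\label{sec:lower}

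We first show that any expander inside the metric gives item sizes that are hard to pack. The bounds of this section hold for packings with any number of bins.

\begin{lemma}\label{lem:hard}
Let $\mu$ be an $(r,R)$-expander, and let $j\ge2$ be an integer with $2jr\le R$. Give each item the size $s(v)=2^j\mu(v)+1/(2n)$. Then every ball of radius $R/2$ fits in one bin, and $\opt(V)\le2s(V)+1\le3\cdot2^j$. In every packing, some ball of radius $jr$ spans more than $2^j/4$ bins.
\end{lemma}
\begin{proof}
Let $S=N_{R/2}(v)$. Then $N_{jr}(S)\subseteq N_R(v)$, so (E1) and \eqref{eq:iterate} give $2^j\mu(S)\le1/2$. Thus $s(S)\le1$, and in particular the sizes are valid. The bound on $\opt(V)$ follows from $s(V)=2^j+1/2$.

In any packing each bin has measure at most $2^{-j}$. Collect the bins greedily into disjoint groups of measure in $[2^{-j},2^{1-j})$, until less than $2^{-j}$ is left. There are more than $(2^j-1)/2$ groups, and so at least $2^j/2$. By \eqref{eq:iterate}, each group $G$ has $\mu(N_{jr}(G))>1/2$. A point drawn from $\mu$ is therefore within distance $jr$ of more than $2^j/4$ groups on average.
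\end{proof}

\begin{theorem}\label{thm:lb}
If a metric has a $(\tau,\kappa)$-local packing for every choice of sizes, then
\[
\kappa\ge\frac{\Lambda}{24\,\tau\log_2(8\tau)}.
\]
\end{theorem}
\begin{proof}
Choose the integer $j$ with $4\tau\le2^j<8\tau$. It suffices to show that every $(r,R)$-expander has $R/r\le24\tau j\kappa$. This is clear if $R<2jr$. Otherwise take the sizes of Lemma~\ref{lem:hard}. In the definition of $\opt_p(x,u)$, a term with $tu\le R/2$ is at most $1$. Any other term is at most $3\cdot2^j/t\le6\cdot2^ju/R$. So the ball given by the lemma satisfies
\[
2^j/4<P(N_{jr}(x))\le\tau\max\{1,\ 6\cdot2^j\kappa jr/R\}.
\]
As $2^j/4\ge\tau$, the maximum is attained by its second term, and $R/r<24\tau j\kappa$.
\end{proof}

The same sizes separate diameter stretch from local density.

\begin{theorem}\label{thm:lbdiam}
(a) Every metric has a subset, and sizes on that subset, for which all packings have $\sigma(P)=\Omega(\Lambda/\log(2\Lambda))\cdot\Delta$. Here $\Lambda$ is the expansion of the whole metric.

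(b) On $n$-vertex bounded-degree expander graphs there are equal sizes for which all packings have $\sigma(P)=\Omega(\log n/\log\log n)\cdot\Delta$.
\end{theorem}
\begin{proof}
(a) Since $\sigma(P)\ge\Delta$, we may assume $\Lambda>16$. Take an $(r,R)$-expander with $R/r\ge\Lambda/2$, and the largest $j$ with $j2^j\le R/r$. Then $j\ge2$ and $2^j=\Omega(\Lambda/\log\Lambda)$. Put $u=jr$, so that $u\le R/2^j\le R/4$, and take the sizes of Lemma~\ref{lem:hard}.

Let $V'$ be a maximal set with pairwise distances greater than $u$. Move each item to a point of $V'$ within distance $u$, and fuse the items at each point into one. A subset of $V'$ of diameter at most $R/4$ comes from a ball of radius $R/2$, so it fits in one bin. Any subset fits in $3\cdot2^j$ bins. Hence the new instance is valid and has $\Delta\le\max\{1/u,\ 12\cdot2^j/R\}\le12/u$.

A packing of $V'$ gives a packing of $V$, in which some ball of radius $u$ spans more than $2^j/4\ge1$ bins. The image of this ball in $V'$ has at least two points and diameter at most $4u$. So $\sigma(P)\ge2^j/(16u)\ge2^j\Delta/192$.

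(b) Use the uniform measure, with $r=O(1)$ and $R=\Theta(\log n)$, and take $R/2<2^j\le R$. For large $n$, Lemma~\ref{lem:hard} applies. Distinct vertices are at distance at least $1$, so $\Delta\le\max\{1,6\cdot2^j/R\}\le6$. On the other hand $\sigma(P)\ge2^j/(8jr)$.
\end{proof}

Next we show that the wider balls in $\opt_p$ are needed. Without them no constant $\tau$ is possible, even if the dilation is an arbitrary increasing function of $\Lambda$.

\begin{theorem}\label{thm:tail}
For all integers $k,\kappa\ge1$ there is an instance with $\Lambda\le8k$ in which every ball of radius $\kappa$ fits in one bin, but every packing has a ball of radius $1$ that spans at least $k+1$ bins.
\end{theorem}
\begin{proof}
Let $b=(2\kappa+1)^k$. Take $V=\{0,\dots,b\}^k$ with the $\ell_\infty$ metric and all sizes $1/b$. Each ball of radius $\kappa$ fits in a bin. Lemma~\ref{lem:lip} below, applied to a random coordinate, gives $\Lambda\le8k$.

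Replace each item by the closed unit cube centred at it. These cubes tile a cube of side $b+1$. For each bin, take the connected components of the union of its cubes. A component has at most $b$ cubes, so it does not meet two opposite faces. By Lebesgue's covering theorem, some point lies in $k+1$ components. These belong to different bins, and the centres of all cubes containing the point are within distance $1$ of each other.
\end{proof}

\section{An offline $(O(1/\eps),\Lambda)$-local packing}\label{sec:alg}

We now match Theorem~\ref{thm:lb}. To match Theorem~\ref{thm:lbdiam}(b) with the same algorithm, we allow an additive term $\theta$. Throughout this section $0<\eps\le1$, $1\le\theta\le n$, $\kappa\ge1$, and
\begin{equation}\label{eq:cases}
\kappa>\Lambda\qquad\text{or}\qquad\theta^{\kappa}\ge n.
\end{equation}
Constants hidden by $O(\cdot)$ depend only on $p$. We assume $s(V)>1$, since otherwise one bin is enough. Define
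\[
\rho(v)=\min\{t: s(N_t(v))>1\}.
\]
Then $\rho(v)>0$ and $|\rho(u)-\rho(v)|\le d(u,v)$.

Algorithm~\ref{alg:main} forms clusters whose diameter near $v$ is $O(\rho(v))$, and packs nearby clusters together. This takes care of balls of radius at least about $\rho(v)/\kappa$. The difficulty lies in much smaller balls, which may be allowed only a constant number of bins. In high dimension there must be places where many clusters meet. We arrange that, within a much larger \emph{region}, the items in all such places have total size at most $1$. They can then share one bin, although they may be far apart.

\begin{algorithm}[h]
\caption{\sc Network packing}\label{alg:main}
\begin{algorithmic}[1]
\STATE Split the items into classes according to $\rho$ and $\opt_p$.
\FOR{each class}
\STATE Split the class into regions (Lemma~\ref{lem:regions}).
\STATE Split each region into clusters and one remainder (Lemma~\ref{lem:cut}).
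\ENDFOR
\STATE Pack all clusters and remainders, giving a packing $P_0$ (Lemma~\ref{lem:merge}).
\STATE Repack $P_0$ into $(1+\eps)\opt(V)+1$ bins (Lemma~\ref{lem:bundles}).
\end{algorithmic}
\end{algorithm}

\subsection{Packing the clusters}

We begin with the last two steps. For a nonempty set $C$, define its \emph{reach} as $\ell(C)=\diam(C)+\max_{v\in C}\rho(v)$.

\begin{lemma}\label{lem:merge}
Given a partition $\mathcal C$ of $V$ into sets of size at most $4$, we can compute in polynomial time a packing $P_0$ such that, for all $x$, all $t>0$ and all $X\subseteq N_t(x)$,
\[
P_0(X)\le3\,s(N_{5t}(x))+9\,\bigl|\{C\in\mathcal C: C\cap X\ne\emptyset,\ \ell(C)>t\}\bigr|.
\]
\end{lemma}
\begin{proof}
Scan the points by nondecreasing $\rho$. Make $y$ an \emph{anchor} if its ball $N_{\rho(y)}(y)$ is disjoint from the balls of all earlier anchors. Every $v$ then has an anchor $y$ with $\rho(y)\le\rho(v)$ and $d(v,y)\le2\rho(v)$. Assign each $C\in\mathcal C$ to such an anchor $y$ of one of its points. Then
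\begin{equation}\label{eq:anchor}
C\cup N_{\rho(y)}(y)\subseteq N_{2\ell(C)}(y).
\end{equation}
Split each $C$ by NF into at most $9$ pieces of size at most $1$, and label them with $\ell(C)$. For each anchor separately, pack its pieces by NF in nondecreasing order of label, treating each piece as one item.

Pieces with label greater than $t$ account for the second term. Let $Y$ be the set of anchors of the other pieces that meet $X$. By \eqref{eq:anchor}, each $y\in Y$ is within $3t$ of $x$. Its ball, and all its pieces with label at most $t$, therefore lie in $N_{5t}(x)$. The balls are disjoint and have size more than $1$, so $|Y|\le s(N_{5t}(x))$.

The pieces of $y$ with label at most $t$ form an initial segment of its list. If their total size is $w_y$, they occupy at most $2w_y+1$ bins. Since $\sum_{y\in Y}w_y\le s(N_{5t}(x))$, the bound follows.
\end{proof}

\begin{lemma}\label{lem:bundles}
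From any packing $P_0$ we can compute in polynomial time a packing $P$ with at most $(1+\eps)\opt(V)+1$ bins, such that $P(X)\le(7/\eps)P_0(X)$ for all $X$.
\end{lemma}
\begin{proof}
Call an item large if its size exceeds $\eps/2$. Each bin of $P_0$ has at most $2/\eps$ large items, and NF groups its other items into at most $4/\eps+1$ \emph{bundles} of size at most $\eps/2$. Any packing that keeps the bundles intact satisfies the bound on $P(X)$.

Pack all large items into $(1+\eps)\opt(V)+1$ bins by~\cite{VL}, and add the bundles by first fit. If this opens a new bin, then all bins but one are filled above $1-\eps/2$. In that case there are at most $s(V)/(1-\eps/2)+1\le(1+\eps)\opt(V)+1$ bins.
\end{proof}

\subsection{Classes and regions}

We use the constants
\[
\delta=\frac1{16(p+3)},\qquad c=\frac1{400(p+2)(2p+1)},\qquad m=(p+2)(2p+1)+1,
\]
and a power of two $Q_0\ge6^p$ that is sufficiently large in terms of $p$.

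For an item $v$, let $R$ be the power of two (possibly less than $1$) with $R<\rho(v)\le2R$. Let $Q$ be the least power of two that is at least $\max\{Q_0,\opt_p(v,R)\}$. The items with the same pair $(R,Q)$ form a \emph{class}. Fix a class $U$. Every $v\in U$ satisfies
\begin{gather}
s(N_R(v))\le1<s(N_{2R}(v)),\label{eq:c1}\\
\opt_p(v,R)\le Q\le Q_0\,\opt_p(v,R).\label{eq:c2}
\end{gather}
In particular $s(N_{tR}(v))\le t^pQ$ for $t\ge1$.

Let $Z$ be a maximal subset of $U$ with pairwise distances greater than $4R$, and let $\pi$ map each $v\in U$ to a point of $Z$ within distance $4R$. Put $K=Q^{p+2}$. The balls $N_{2R}(z)$, $z\in Z$, are disjoint and have size more than $1$. So for $v\in U$,
\begin{equation}\label{eq:net}
|Z\cap N_{4QR}(v)|\le s(N_{6QR}(v))\le(6Q)^pQ\le K.
\end{equation}

\begin{lemma}\label{lem:regions}
In expected polynomial time we can partition $U$ into regions such that
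\begin{itemize}
\item[(a)] each region $W$ has $\diam(W)\le4QR$, $s(W)\le K$ and $|\pi(W)|\le K$;
\item[(b)] each set of diameter at most $R$ meets at most $2p+6$ regions;
\item[(c)] each set of diameter at most $\delta QR$ meets at most $\sqrt Q$ regions.
\end{itemize}
\end{lemma}
\begin{proof}
Scale distances so that $R=1$. Each $z\in Z$ draws an independent exponential variable $g_z$ of rate $\beta=(p+3)(\ln Q)/Q$. The \emph{score} of $z$ at $u\in Z$ is $g_z-d(u,z)$, and $u$ chooses a point of highest score. The region of $z$ consists of those $v\in U$ for which $\pi(v)$ chooses $z$.

Let $Z_u=Z\cap N_{2Q}(u)$. Let $B_u(t,k)$ be the event that more than $k$ points of $Z_u$ have a score at $u$ within $2t$ of the highest score in $Z_u$. We claim that
\[
\Pr[B_u(t,k)]\le(1-e^{-2\beta t})^k.
\]
We may assume $|Z_u|>k$. Condition on the $(k+1)$th highest score and on which $k$ points exceed it. By memorylessness their excesses are independent, and each stochastically dominates an exponential variable of rate $\beta$. The event requires all $k$ excesses to be at most $2t$, which proves the claim.

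Call $u$ \emph{bad} if $g_u>Q$, or $B_u(9,2p+6)$ occurs, or $B_u(2\delta Q,\lfloor\sqrt Q\rfloor)$ occurs. For large $Q_0$ this has probability at most
\[
Q^{-p-3}+(18\beta)^{2p+6}+(1-Q^{-1/4})^{\lfloor\sqrt Q\rfloor}\le3Q^{-p-3}.
\]
The event depends only on the variables of $Z_u$. By \eqref{eq:net} it shares variables with at most $K$ such events, itself included. As $3eKQ^{-p-3}<1$, the Lov\'asz local lemma gives an outcome with no bad point. The algorithm of Moser and Tardos~\cite{MT} finds one in expected polynomial time.

Fix such an outcome. The score of $u$ at itself is nonnegative and all $g_z\le Q$, so each $u$ chooses a point within distance $Q$. The region of $z$ thus lies in $N_{Q+4}(z)\subseteq N_{2Q}(z)$, and (a) follows from \eqref{eq:net}.

Now let $X\subseteq U$ be nonempty with $\diam(X)+8\le t\le Q$, and fix $u\in\pi(X)$. Any $u'\in\pi(X)$ is within $t$ of $u$, so the point chosen by $u'$ lies in $Z_u$. Scores at $u$ and at $u'$ differ by at most $t$, so the score of this point at $u$ is within $2t$ of the highest. Taking $t=9$ gives (b). Taking $t=2\delta Q$, which is at least $\delta Q+8$ for large $Q_0$, gives (c).
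\end{proof}

\subsection{Cutting a region}

Expansion enters the algorithm only through the next lemma.

\begin{lemma}\label{lem:balanced}
Let $\kappa>\Lambda$ and $D>0$. If a probability measure $\mu$ gives measure at most $1/4$ to every ball of radius $D$, then there are two sets, each of measure at least $1/4$, at distance more than $D/\kappa$.
\end{lemma}
\begin{proof}
Let $r=D/\kappa$, and start with $A_1=\emptyset$ and $A_2=V$. While $\mu(A_2)>1/2$, the measure $\mu$ conditioned on $A_2$ satisfies (E1) with radius $D$. Since $D/r>\Lambda$, it has a weak set $S$ at radius $r$. Add $S\cap A_2$ to $A_1$, and delete $N_r(S)$ from $A_2$.

Each step deletes a positive measure, which is at most half that of $A_2$, and more than half of the deleted measure goes to $A_1$. So the process stops with $1/4<\mu(A_2)\le1/2$ and $\mu(A_1)\ge1/4$. By construction $d(A_1,A_2)>r$.
\end{proof}

Fix a region $W$ of the class $(R,Q)$, and put
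\[
\gamma=\frac{cR}{\kappa},\qquad T=\left\lceil\max\{\theta,\ Q^{1/(2p+1)}\}\right\rceil.
\]

\begin{lemma}\label{lem:padded}
There is a random partition of $W$ into sets of size at most $4$ and diameter at most $2R/c$, such that for each $v\in W$ the set $W\cap N_{2\gamma}(v)$ is uncut with probability at least $T^{-1/2}$.
\end{lemma}
\begin{proof}
Suppose first that $\theta^\kappa\ge n$. Apply Lemma~\ref{lem:ckr} to $W$ with $D=R$. The parts have size at most $1$ by \eqref{eq:c1}, and the probability is at least $n^{-32c/\kappa}\ge\theta^{-32c}\ge T^{-1/2}$.

Now suppose that $\kappa>\Lambda$. We take the common refinement of two independent partitions, one bounding the size and the other the diameter.

For the first, start from $W$ and repeatedly split any part $A$ with $s(A)>4$, as follows. By \eqref{eq:c1}, every ball of radius $R/2$ that meets $A$ has size at most $1$. So Lemma~\ref{lem:balanced} applies to $\mu(\cdot)=s(\cdot\cap A)/s(A)$ with $D=R/2$, and gives sets $A_1,A_2$. Draw $\xi$ uniformly from $[0,R/(2\kappa)]$, and split $A$ into $A\cap N_\xi(A_1)$ and the rest. Both sides have size at most $\frac34s(A)$. Since $s(W)\le K$, each item takes part in at most $\log_{4/3}K$ splits. Given the past, each split cuts a fixed set of diameter at most $4\gamma$ with probability at most $8c$. Such a set is therefore uncut with probability at least
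\[
(1-8c)^{\log_{4/3}K}\ge e^{-16c\log_{4/3}K}\ge K^{-56c}.
\]

For the second, apply Lemma~\ref{lem:ckr} to $\pi(W)$ with $D=R/c$, and take preimages in $W$. These have diameter at most $R/c+8R\le2R/c$. The image of $W\cap N_{2\gamma}(v)$ lies within $9R\le D/8$ of $\pi(v)$, so the set is uncut with probability at least $K^{-144c}$.

The product of the two bounds is $K^{-200c}=Q^{-1/(4p+2)}\ge T^{-1/2}$.
\end{proof}

This lemma protects each small ball only with a low probability. The next one gives a guarantee for all small sets at once.

\begin{lemma}\label{lem:cut}
The region $W$ can be partitioned into a remainder of size at most $1$ (possibly empty), and clusters of size at most $4$ and diameter at most $2R/c$, such that
\begin{itemize}
\item[(a)] each set of diameter at most $\gamma$ meets at most $T$ clusters;
\item[(b)] each set of diameter at most $\gamma/T^2$ meets at most $m$ clusters.
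\end{itemize}
\end{lemma}
\begin{proof}
Independently draw partitions $\Pi_1,\dots,\Pi_T$ from Lemma~\ref{lem:padded} and thresholds $\xi_1,\dots,\xi_T$ uniform in $[\gamma,2\gamma]$. Let $\Pi_i(v)$ be the part containing $v$, and put
\[
h_i(v)=\min\{3\gamma,\ d(v,W\setminus\Pi_i(v))\},
\]
where the distance to the empty set is infinite. We have $|h_i(u)-h_i(v)|\le d(u,v)$. This is clear for points in one part, and for points in different parts both values lie in $[0,d(u,v)]$.

Say that $v$ \emph{passes} test $i$ if $h_i(v)>\xi_i$, and that test $i$ is \emph{close} for $v$ if $|h_i(v)-\xi_i|\le\gamma/T^2$. Put $v$ in the remainder if it passes no test, or if at least $m$ tests are close for it. Otherwise put $v$ in the cluster named $(i,\Pi_i(v))$, where $i$ is the first test that it passes. Each cluster lies in a part of some $\Pi_i$, so it has the stated size and diameter.

Distinct clusters with the same index $i$ are more than $\gamma$ apart, which gives (a). For (b), let $X$ have diameter at most $\gamma/T^2$ and contain a point $v$ of some cluster. All points of $X\cap W$ agree with $v$ on every test that is not close for $v$. So the first test passed by such a point is either close for $v$, or is the first test that $v$ passes among those that are not close for it. This leaves at most $m$ indices, and $X$ meets at most one cluster of each index.

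It remains to bound the remainder. For a fixed $v$ the tests are independent. Each is passed with probability at least $T^{-1/2}$, and is close with probability at most $2/T^2$. Since $s(W)\le K\le T^{m-1}$, the expected size of the remainder is at most
\[
T^{m-1}\left(e^{-\sqrt T}+T^m(2/T^2)^m\right)=T^{m-1}e^{-\sqrt T}+2^m/T.
\]
As $T\ge Q_0^{1/(2p+1)}$, this is at most $1/2$ for large $Q_0$. So with probability at least $1/2$ the remainder has size at most $1$, and we repeat until it does.
\end{proof}

\subsection{Approximation ratio}

\begin{theorem}\label{thm:main}
For each integer $p\ge1$ there is a constant $C_p$ such that the following hold for every instance and every $0<\eps\le1$.
\begin{itemize}
\item[(a)] There is a $(C_p/\eps,\Lambda)$-local packing with at most $(1+\eps)\opt(V)+1$ bins.
\item[(b)] If $1\le\theta\le n$, $\kappa\ge1$ and $\theta^\kappa\ge n$, then for fixed $p$ and $\eps$ we can compute in expected polynomial time a packing $P$, with the same bound on the number of bins, such that for all $x$ and $r$,
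\[
P(N_r(x))\le\frac{C_p}{\eps}\bigl(\theta+\opt_p(x,\kappa r)\bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} with any $\kappa,\theta$ satisfying \eqref{eq:cases}. Let $\mathcal C$ consist of all nonempty clusters and remainders. In the class $(R,Q)$, a cluster has reach at most $3R/c$ and a remainder has reach at most $5QR$.

Fix a ball $X=N_r(x)$. We may assume $r>0$. Put
\[
\Phi=\opt_p(x,\kappa r),\qquad R^*=2\kappa r/c,\qquad t=3R^*/c.
\]
We show that $P_0(X)=O(\theta+\Phi)$. By \eqref{eq:regular}, $s(N_{5t}(x))=O(\Phi)$. So by Lemma~\ref{lem:merge} it is enough to count the members of $\mathcal C$ that meet $X$ and have reach greater than $t$. There are two kinds of class.

\medskip\noindent\textbf{Classes with $R\ge R^*$.} Here $\diam(X)\le2r\le\gamma\le R$. Suppose the class contains a point $v\in X$. Then $R/2<\rho(x)\le5R/2$, so there are at most three possible values of $R$. By \eqref{eq:regular}, $\opt_p(v,R)$ is within a factor $2^p$ of $\opt_p(x,R)$. So by \eqref{eq:c2} there are $O(1)$ possible values of $Q$ for each $R$. By Lemma~\ref{lem:regions}(b), $X$ meets $O(1)$ regions in all these classes together.

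Consider one of these regions. It has one remainder. If $2r\le\gamma/T^2$, then $X$ meets at most $m$ of its clusters. Otherwise $X$ meets at most $T$ of them, and $R/(\kappa r)<2T^2/c$. In this case \eqref{eq:c2} and \eqref{eq:regular} give
\[
Q\le Q_0\,\opt_p(x,2R)\le Q_0\left(\frac{2R}{\kappa r}\right)^p\Phi=O(T^{2p}\Phi).
\]
By the definition of $T$, either $T\le2\theta$, or $T^{2p+1}=O(Q)$ and hence $T=O(\Phi)$. So these classes contribute $O(\theta+\Phi)$.

\medskip\noindent\textbf{Classes with $R<R^*$.} Their clusters have reach less than $t$, so only remainders count. If the class meets $X$, then $Q\le Q_0\,\opt_p(x,R^*+r)=O(\Phi)$. If it also has a remainder of reach greater than $t$, then $5QR>t$. Since $c\le3\delta/5$, this gives
\[
\delta QR>\delta t/5\ge R^*\ge2r.
\]
By Lemma~\ref{lem:regions}(c), $X$ then meets at most $\sqrt Q$ remainders of the class. Also $R^*/Q<R<R^*$, which leaves at most $\log_2Q$ values of $R$ for each $Q$. Summing $\sqrt Q\log_2Q$ over the powers of two $Q=O(\Phi)$, these classes contribute $O(\Phi)$.

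\medskip
By Lemma~\ref{lem:bundles}, the final packing has the stated number of bins, and $P(X)=O((\theta+\Phi)/\eps)$. For (a), take $\theta=1$ and $\kappa=2\Lambda$, and note that $1\le\Phi\le2^p\,\opt_p(x,\Lambda r)$.

For (b) it remains to check the time. There are at most $n$ nonempty classes and regions. Since $\opt_p\le n$, both $Q$ and $T$ are $O(n)$. When $\theta^\kappa\ge n$, Lemma~\ref{lem:padded} uses only Lemma~\ref{lem:ckr}. So every step takes expected polynomial time.
\end{proof}

Taking $\theta=2$ in (b) gives an $(O(1/\eps),\log_2n)$-local packing in expected polynomial time. In the case $\kappa>\Lambda$, the only step that may take longer is finding the weak sets in Lemma~\ref{lem:balanced}.

\section{Diameter stretch and special networks}

\begin{theorem}\label{thm:diam}
For $0<\eps\le1$, every instance with $n\ge3$ has a packing into $(1+\eps)\opt(V)+1$ bins with
\[
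\sigma(P)=O\!\left(\frac1\eps\min\left\{\Lambda,\ \frac{\log n}{\log\log n}\right\}\right)\cdot\Delta .
\]
For fixed $\eps$, a packing meeting the second bound can be computed in expected polynomial time.
\end{theorem}
\begin{proof}
Take $p=1$. Let $X$ have diameter $r>0$, and let $x\in X$. Then $X\subseteq N_r(x)$ and $1\le\opt(X)\le\Delta r$. For $t,\kappa\ge1$ we have $\opt(N_{t\kappa r}(x))\le2t\kappa r\Delta$, so $\opt_1(x,\kappa r)\le2\kappa r\Delta$.

Theorem~\ref{thm:main}(a) now gives the first bound. Theorem~\ref{thm:main}(b) gives $\sigma(P)=O((\theta+\kappa)\Delta/\eps)$, and we take $\theta=\max\{2,\sqrt{\log_2 n}\}$ and $\kappa=\log n/\log\theta$.
\end{proof}

For fixed $\eps$ the second bound is tight, by Theorem~\ref{thm:lbdiam}(b). The first bound and Theorem~\ref{thm:lbdiam}(a) show that a class of metrics closed under taking subsets admits diameter stretch $O(\Delta)$ for all sizes exactly when its expansion is bounded.

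To apply our results to a given network we need to estimate $\Lambda$. The following standard concentration argument does this, and also finds weak sets.

\begin{lemma}\label{lem:lip}
Let $\lambda\ge1$. Suppose that for every $R>0$ there is a random $1$-Lipschitz function $f:V\to\mathbb R$ with $\E\min\{R,|f(u)-f(v)|\}\ge R/\lambda$ whenever $d(u,v)>R$. Then $\Lambda\le8\lambda$. If $f$ can be sampled in polynomial time, then Algorithm~\ref{alg:main} with $\kappa=16\lambda$ and $\theta=1$ runs in expected time polynomial in $n$ and $\lambda$.
\end{lemma}
\begin{proof}
Let $\mu$ satisfy (E1) with radius $R$. Let $H(f)$ be the mean of $\min\{R,|f(u)-f(v)|\}$ for independent $u,v$ drawn from $\mu$. By (E1), $\E H(f)\ge R/(2\lambda)$.

Suppose that no level set $\{f>a\}$ or $\{f<a\}$ is weak at radius $r$. Let $M$ be a median of $f$, and $S_j=\{f>M+jr\}$. Then $\mu(S_0)\le1/2$ and $N_r(S_{j+1})\subseteq S_j$, so $\mu(S_j)\le2^{-j-1}$. The same holds below the median. Hence $|f-M|$ has mean at most $2r$, and $H(f)\le4r$.

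For an $(r,R)$-expander this holds for every $f$, so $R/r\le8\lambda$. If instead $r=R/(16\lambda)$, then, as $H(f)\le R$, we have $H(f)>4r$ with probability at least $1/(4\lambda)$. So sampling $f$ and checking its level sets finds a weak set in $O(\lambda)$ expected trials.
\end{proof}

\begin{theorem}\label{thm:classes}
The expansion is $O(\sqrt k)$ for finite subsets of Euclidean $\mathbb R^k$, $O(k)$ for metrics of doubling dimension at most $k$ (with $k\ge1$), and $O(\log h)$ for weighted graphs with no $K_h$ minor. Each bound is attained up to a constant factor.
\end{theorem}
\begin{proof}
In $\mathbb R^k$, let $f$ be the projection on a uniformly random unit vector $e$. Since $\E|e_1|=\Omega(1/\sqrt k)$, Lemma~\ref{lem:lip} applies with $\lambda=O(\sqrt k)$.

In the other two cases, for every $R$ there is a random partition into sets of diameter at most $R$ that leaves each ball of radius $R/b$ uncut with probability at least $1/2$. Here $b\ge1$, and $b=O(k)$ by Gupta, Krauthgamer and Lee~\cite{GKL}, or $b=O(\log h)$ by Conroy and Filtser~\cite{CF}. Following Rao~\cite{Rao}, give each part $C$ an independent fair bit $\eta_C\in\{0,1\}$, and put $f(v)=\eta_C\min\{R,d(v,V\setminus C)\}$ for $v\in C$. This function is $1$-Lipschitz. Points $u,v$ at distance more than $R$ lie in different parts, so with probability at least $1/8$ we have $f(u)\ge R/b$ and $f(v)=0$. The lemma applies with $\lambda=8b$.

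Bounded-degree expanders with about $2^k$ and about $h$ vertices attain the last two bounds. For the first, take a finite $k^{-1/2}$-net of the unit sphere, and move the uniform measure to the nearest net points. For large $k$, balls of radius $1/2$ have measure at most $1/4$. By concentration on the sphere (see~\cite{Gromov}), any two sets of measure at least $1/4$ are within distance $O(k^{-1/2})$. Lemma~\ref{lem:balanced} then gives $\Lambda=\Omega(\sqrt k)$.
\end{proof}

By Theorems~\ref{thm:lb} and~\ref{thm:main}, for fixed $\eps$ and any sufficiently large constant $\tau$, the worst-case dilations of these three families are $\Theta(\sqrt k)$, $\Theta(k)$ and $\Theta(\log h)$. By Lemma~\ref{lem:lip}, the packings are found in expected polynomial time in the Euclidean case, and in the other cases whenever the random partitions can be sampled in polynomial time.

\section{Open Problems}

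\begin{itemize}
\item \textbf{Given sizes.} Our characterization is for the worst sizes on each metric, and Theorem~\ref{thm:lbdiam} is not a hardness result. Can the best diameter stretch of a given instance be approximated within $o(\log n/\log\log n)$ in polynomial time?

\item \textbf{Running time.} Can dilation $O(\Lambda)$ be reached in polynomial time in every metric, without a procedure for finding weak sets?

\item \textbf{Unknown bin capacity.} Is there a single ordering of the items such that NF along it is $(O(1),O(\Lambda))$-local for every bin capacity that is at least the largest size?
\end{itemize}

\end{document}
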